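# Near-Optimal Communication-Based Decomposition Mechanisms for Decentralized MDPs, with a Tight Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A communication-based decomposition mechanism tells each agent in a decentralized MDP how to act on its own and when to synchronize with the others. Goldman and Zilberstein proved that a suboptimal mechanism can always be improved by a search whose worst-case cost is doubly exponential in the horizon. Later methods remain exponential in the number of local states. We show that a much smaller search suffices whenever the mechanism loses more than $\epsilon$ per step. For a fixed number of agents, input size $n$ and horizon $T$, this gives a mechanism within $\epsilon T$ of the optimum in time $\exp(O(\epsilon^{-2}T\log(2T)\log^2 n))$. Under the Satisfiability Hypothesis, the exponent is essentially optimal in $T$, $\log n$ and $1/\epsilon$ jointly. The nearly linear dependence on $T$ is necessary even for agents that never communicate.

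## 1. Introduction

Agents that move independently but share a reward must decide both what to do and when to exchange information. Goldman and Zilberstein (2008) describe a solution as a *mechanism*, which assigns each agent a local behavior, or *option*, whenever the global state is revealed. Their Theorem 1 states that the improvement step of their multi-step backup policy-iteration algorithm improves every suboptimal mechanism. This step searches over pairs of policy trees, and their Lemma 2 bounds its cost by
$$O\big(((|A_1|+|\Sigma|)(|A_2|+|\Sigma|))^{|S|^{T-1}}\big),$$
where $A_i$, $\Sigma$ and $S$ are the sets of domain actions, messages and states. Their faster algorithms restrict the options without bounding the resulting loss.

A single exponential suffices, because an agent can ignore its past private states (Goldman & Zilberstein, 2004; Dibangoye, Amato, & Doniec, 2012; Sudhakara, Kartik, Jain, & Nayyar, 2021). Enumerating the remaining options has exponent $O(T\sum_i|S_i|\log n)$, where $S_i$ is the local state set of agent $i$. The dynamic program of Sudhakara et al., which is the closest later work, likewise optimizes over a set exponential in $|S_i|$. Myopic methods are faster but can perform poorly (Becker, Carlin, Lesser, & Zilberstein, 2009). Liu, You, and Zhang (2026) obtain quasi-polynomial algorithms for certain information structures, provided that communication decisions depend only on common information. Here those decisions depend on private states.

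For one-shot problems with independent observations, called free games, Aaronson, Impagliazzo, and Moshkovitz (2014) achieve time $n^{O(\epsilon^{-2}\log n)}$ by computing best responses to small samples, in the spirit of Lipton, Markakis, and Mehta (2003). Golowich (2026) gives a nearly matching conditional lower bound. We start from the same sampling idea. The difficulty is that continuation values have range $T$, while errors accumulate over as many as $T$ synchronizations. Sampling every step to uniform accuracy would put $T^3$ in the exponent.

This paper makes three contributions. Rewards are normalized to $[0,1]$ per step.

1. We strengthen the policy improvement theorem. Any mechanism that loses more than $\epsilon$ per step can be improved within a small, explicit family of options (Theorem 1). For $m$ agents, one backward sweep finds a mechanism within $\epsilon T$ of the optimum in time $\exp(O(m^3\epsilon^{-2}T\log(2T)\log^2n))$ (Theorem 2).
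2. We prove a conditional lower bound for the product $\epsilon^{-2}T\log^2 n$, for every balance among its three factors. For unrestricted $T$, a constant per-step error is already NP-hard to achieve (Theorem 3).
3. We show that the dependence on $T$ persists in the communication-free model of Becker, Zilberstein, Lesser, and Goldman (2004). That model has no quasi-polynomial approximation scheme unless NP has quasi-polynomial algorithms (Theorem 4).

To our knowledge, Theorem 2 is the first guarantee against unrestricted mechanisms whose exponent is polynomial in the horizon and polylogarithmic in the number of states.

Section 2 defines the model, and Section 3 constructs the family of options. Section 4 presents the algorithm and its analysis. Section 5 proves the lower bounds, and Section 6 discusses what remains open.

## 2. The Dec-MDP Model

**Definition 1 (Dec-MDP-Com with independent transitions).** A process with $m\ge2$ agents and steps $t=0,\dots,T-1$ has the following components.

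- Agent $i$ observes its local state in a finite set $S_i$. The initial global state $s^0\in S=\prod_iS_i$ is known.
- $Z_i$ is the finite set of available state-action pairs of agent $i$, and $Z=\prod_iZ_i$. Each action is a *domain action* or a *message*. Every state has a domain action.
- Transitions are independent: $P(s'|z)=\prod_iP_i(s_i'|z_i)$.
- Step $t$ pays $R(z)-C_t(z)$, where $R(z)\in[0,1]$ and $C_t(z)\in[0,T]$. The cost $C_t(z)$ is zero unless $z$ contains a message.
- After a step containing a message, all agents learn the new global state.

We write $n$ for the bit length of the input, with explicit rational tables and $T$ in unary. Thus $|Z|,m,T\le n$, and every positive transition probability is at least $2^{-n}$.

An instance is *standard* if it has two agents and a message is always available, leaves its sender's state unchanged, and has a fixed cost that is waived in the last step. These are the conventions of Goldman and Zilberstein (2008, Definition 5), and our lower bounds use only standard instances. Our algorithm also covers instantaneous communication: split each step into a signaling step and a domain step.

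**Definition 2 (Options and mechanisms).** A *synchronization point* is a pair $(t_0,s)$ at which the global state is known to all. An *option* at this point maps an agent's local history since $t_0$ to an action. A *mechanism* assigns a tuple $\pi=(\pi_1,\dots,\pi_m)$ of options to every synchronization point. The tuple runs until some agent sends a message.

Call $(t,z)$ *final* if $z$ contains a message or $t=T-1$. For a run of $\pi$ from $(t_0,s)$, let $\tau$ be the time of the first final pair, and put
$$D=\tau-t_0+1,\qquad J=\sum_{t=t_0}^{\tau-1}R(z_t).$$
Given values $V$ with $V(T,\cdot)=0$, the multi-step backup is
$$Q_V(t_0,s,\pi)=\mathbb E_\pi[J+G(\tau,z_\tau)],\qquad G(t,z)=R(z)-C_t(z)+\sum_{s'}P(s'|z)V(t+1,s').$$

The optimal values satisfy $V^*=\max_\pi Q_{V^*}$. Neither randomization nor memory of earlier synchronizations helps: once the past and the random seeds are fixed, the behavior until the next message is a tuple of options. The backup is monotone in $V$ and uses only later values. Backward induction therefore gives
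$$U(T,\cdot)=0\ \text{ and }\ \max_\pi Q_U\le U\text{ everywhere}\quad\Longrightarrow\quad V^*\le U.\tag{1}$$

Let $x_{i,t}(z_i)$ be the probability that agent $i$, running $\pi_i$ alone, sends no message before time $t$ and is at $z_i$ at time $t$. By independence, every function $f$ satisfies
$$\langle\pi,f\rangle:=\mathbb E_\pi\sum_{t=t_0}^{\tau}f(t,z_t)=\sum_{t\ge t_0}\sum_z f(t,z)\prod_i x_{i,t}(z_i).\tag{2}$$

## 3. Sketch-based Options

Each of our options solves a single-agent MDP in which the other agents are represented by short lists of state-action pairs. The lists become shorter as the option gets older, since a long option can afford a larger total error. We also subtract a variance-dependent penalty, so that an agent cannot profit from errors in its lists. This use of pessimism is familiar from offline reinforcement learning (Jin, Yang, & Wang, 2021).

We may assume that $1/\epsilon$ is a positive integer. Fix $V$ and $(t_0,s)$, and set
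$$\lambda=\frac{\epsilon}{11},\qquad\gamma=\frac{\lambda}{2m},\qquad L=\lceil\log_2 4n\rceil,\qquad k_t=\Big\lceil\frac{24\,TL}{\gamma^2(t-t_0+1)}\Big\rceil .$$
For a *center* $\theta\in\{0,\dots,T\}$, define a payoff $f$ and a weight $w$:

| | $f(t,z)$ | $w(t,z)$ |
|---|---|---|
| $(t,z)$ not final | $R(z)$ | $1$ |
| $(t,z)$ final | $G(t,z)-\theta$ | $(t-t_0+1)+(G(t,z)-\theta)^2/T$ |

Let $f_j=f-j\gamma w$ for $0\le j\le 2m$. Suppressing $(t_0,s)$ and writing $G$ for $G(\tau,z_\tau)$, we have
$$Q_V(\pi)=\theta+\langle\pi,f\rangle,\qquad \langle\pi,w\rangle=\mathbb E_\pi\big[2D-1+(G-\theta)^2/T\big].\tag{3}$$
Split $Z_{-i}=\prod_{j\ne i}Z_j$ into the set $Z_{-i}^1$ of tuples containing a message and its complement $Z^0_{-i}$. For a measure $y$, we write $y(g)$ for the integral of $g$ and $|y|$ for the total mass.

**Definition 3 (Sketch).** A *sketch* for agent $i$ specifies, for each $t\in\{t_0,\dots,T-1\}$ and $b\in\{0,1\}$:

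- a scale $\mu\in\{1,1/2,1/4,\dots,2^{-n^3}\}$;
- a list of at most $k_t$ elements of $Z_{-i}^b$, each entry having mass $\mu/k_t$.

The two lists at time $t$ together define a measure $\hat y_t$ on $Z_{-i}$.

**Definition 4 (Sketch-based option).** Given a center and a sketch, let agent $i$ act alone with reward
$$\rho(t,z_i)=\hat y_t\big(f_{2i-1}(t,z_i,\cdot)\big),$$
stopping after its first message or after step $T-1$. The *sketch-based option* is the optimal Markov policy of this MDP, with ties broken in a fixed order. The *candidates* at $(t_0,s)$ are all tuples of sketch-based options with a common center, together with one fixed Markov tuple that never communicates.

In the next two lemmas we assume that $0\le V(t,\cdot)\le T-t$ for all $t$.

**Lemma 1.** *Fix a center and options for the agents other than $i$, and let $y_t=\prod_{j\ne i}x_{j,t}$. Some sketch satisfies, for all $t$ and $z_i$,*
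$$y_t\big(f_{2i}(t,z_i,\cdot)\big)\le\rho(t,z_i)\le y_t\big(f_{2i-2}(t,z_i,\cdot)\big).$$

**Proof.** Fix $t$ and $b$, and let $y$ be the restriction of $y_t$ to $Z^b_{-i}$. If $y=0$, use the empty list. Otherwise $|y|$ is at least a product of at most $mT$ positive transition probabilities. Hence $2^{-n^3}\le|y|\le1$, and some scale satisfies $|y|\le\mu\le2|y|$.

Make $k_t$ independent draws. Each returns $z_{-i}$ with probability $y(z_{-i})/\mu$, and returns nothing with the remaining probability. Let $\hat y$ be the measure of the resulting list.

Let $g$ be a function and let $\eta>0$ satisfy $|\eta g|\le1$. Let $\xi$ be the value of $g$ on one draw, with $\xi=0$ if nothing is drawn. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E\,e^{\pm\eta\xi}\le\exp\big((\pm\eta\,y(g)+\eta^2y(g^2))/\mu\big).$$
Markov's inequality then shows that, with probability at least $1-2e^{-L}$,
$$|\hat y(g)-y(g)|\le\eta\,y(g^2)+\frac{2|y|L}{\eta k_t}.\tag{4}$$

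Take $g=f_{2i-1}(t,z_i,\cdot)$, and abbreviate $w(t,z_i,\cdot)$ to $w$. For fixed $t$, $b$ and $z_i$, either all the relevant pairs are final or none is.

- If none is final, then $|g|\le1=w$. Take $\eta=\gamma/2$. Since $k_t\ge24L/\gamma^2$, the right side of (4) is at most $\gamma|y|=\gamma y(w)$.
- If all are final, then $|f|\le2T$, $f^2\le Tw$ and $w\le5T$. Since $\lambda<1/5$, we get $|g|\le3T$ and $g^2\le2Tw+2w^2/25\le3Tw$. Take $\eta=\gamma/(6T)$. The right side of (4) is at most $\frac\gamma2y(w)+\frac\gamma2(t-t_0+1)|y|\le\gamma y(w)$.

Because $2|Z_i|e^{-L}<1$, some list meets this bound for every $z_i$. Choose such a list for each $t$ and $b$, and add the bounds for $b=0,1$. The claim follows from $f_{2i}=f_{2i-1}-\gamma w$ and $f_{2i-2}=f_{2i-1}+\gamma w$. $\square$

**Lemma 2.** *For every tuple of options $\pi$ and every center $\theta$, some candidate $\pi'$ satisfies*
$$Q_V(\pi')\ge Q_V(\pi)-\lambda\,\mathbb E_\pi\big[2D-1+(G-\theta)^2/T\big].$$

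**Proof.** Put $\pi^{(m)}=\pi$. For $i=m,\dots,1$, apply Lemma 1 to the other agents' options in $\pi^{(i)}$. Obtain $\pi^{(i-1)}$ by giving agent $i$ the resulting sketch-based option.

Let $x$ and $x'$ be the old and new occupancy probabilities of agent $i$. An optimal Markov policy of a finite MDP is also optimal among history-dependent policies. By (2) and Lemma 1,
$$\langle\pi^{(i-1)},f_{2i-2}\rangle\ge\sum_{t,z_i}x'_t(z_i)\rho(t,z_i)\ge\sum_{t,z_i}x_t(z_i)\rho(t,z_i)\ge\langle\pi^{(i)},f_{2i}\rangle .$$
Thus the candidate $\pi'=\pi^{(0)}$ satisfies $\langle\pi',f\rangle\ge\langle\pi,f-\lambda w\rangle$. Now apply (3). $\square$

## 4. Multi-step Backups with Sketch-based Options

The algorithm in Figure 1 performs one improvement step at each synchronization point. It is deterministic. Sampling was used only to show that good sketches exist.

> 1. **Initialization:** Set $V(T,\cdot)=0$.
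> 2. **Backward sweep:** For $t_0=T-1,\dots,0$ and each $s\in S$:
>    - **Generation:** Enumerate the candidates at $(t_0,s)$, using the later values of $V$.
>    - **Evaluation:** Compute $Q_V(t_0,s,\pi)$ exactly for each candidate, using (2).
>    - **Improvement:** Let $\delta(t_0,s)$ be a best candidate and $V(t_0,s)$ its value.
> 3. **Return** $\delta$ and $V$.

*Figure 1: Multi-step backups with sketch-based options.*

### 4.1 The Policy Improvement Theorem

The loss in Lemma 2 can be of order $\epsilon T$ in a single backup, so we cannot simply add worst-case losses. We use the principle that variances along a trajectory have a small sum (Azar, Munos, & Kappen, 2013). A concave transformation of the value function does the accounting.

**Theorem 1.** *Let $\delta$ be any mechanism, with value function $V$. Suppose that $V(t,s)<V^*(t,s)-\epsilon(T-t)$ at some synchronization point. Then at some synchronization point a candidate $\pi$ has $Q_V(\pi)>V$. Assigning $\pi$ to that point raises the value there and lowers it nowhere.*

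**Proof.** The last sentence follows from monotonicity of the backup. For the rest, suppose that no candidate improves $V$ anywhere. We show that $V^*(t,s)\le V(t,s)+\epsilon(T-t)$ everywhere.

The candidate that never communicates gives $V\ge0$, and $V(t,\cdot)\le T-t$ holds for every mechanism. So Lemma 2 applies. Fix $(t_0,s)$ and an arbitrary tuple $\pi$, and take all expectations under $\pi$. Put $v=V(t_0,s)$, $\theta=\lfloor v\rfloor$ and $X=G-v$. Then $(G-\theta)^2\le2X^2+2$. Every candidate has value at most $v$, so Lemma 2 yields
$$\mathbb E[J+X]\le3\lambda\,\mathbb ED+\frac{2\lambda}{T}\,\mathbb EX^2.\tag{5}$$

Define
$$\phi(u)=u-\frac{2\lambda}{T}\,u(u+2T),\qquad U(t,s)=\phi(V(t,s))+\epsilon(T-t).$$
The function $\phi$ is concave and $\phi(0)=0$. On $[-T,T]$ its derivative lies in $[1-8\lambda,1]\subset[0,1]$.

Let $R$ and $C$ be the reward and cost at step $\tau$. Let $\bar V=\sum_{s'}P(s'|z_\tau)V(\tau+1,s')$, so that $G=R-C+\bar V$. The numbers $\bar V$, $\bar V-C$ and $G$ all lie in $[-T,T]$. The derivative bounds give
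$$R-C+\phi(\bar V)\le R+\phi(\bar V-C)\le\phi(G)+8\lambda R.$$
By Jensen's inequality,
$$Q_U(t_0,s,\pi)\le\mathbb E[J+\phi(G)+8\lambda R]+\epsilon(T-t_0-\mathbb ED).\tag{6}$$

Let $\sigma=\phi'(v)$. Since $\phi$ is quadratic, $\phi(G)=\phi(v)+\sigma X-\frac{2\lambda}TX^2$. Using (5) and $1-8\lambda\le\sigma\le1$,
$$\begin{aligned}\mathbb E[J+\phi(G)]&=\phi(v)+\sigma\,\mathbb E[J+X]+(1-\sigma)\,\mathbb EJ-\frac{2\lambda}T\mathbb EX^2\\&\le\phi(v)+3\lambda\,\mathbb ED+8\lambda\,\mathbb EJ.\end{aligned}$$
Substitute this into (6). Since $J+R\le D$ and $11\lambda=\epsilon$, we obtain $Q_U(t_0,s,\pi)\le U(t_0,s)$.

This holds for every point and every tuple, so $V^*\le U$ by (1). Finally, $\phi(u)\le u$ for $u\ge0$, which gives the claim. $\square$

### 4.2 Accuracy and Complexity of the Algorithm

**Theorem 2.** *The algorithm in Figure 1 returns a mechanism and its exact value function $V$, with $V(t,s)\ge V^*(t,s)-\epsilon(T-t)$ everywhere. It uses space polynomial in $n$ and $1/\epsilon$, and time*
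$$\exp\big(O(m^3\epsilon^{-2}\,T\log(2T)\log^2n)\big).$$

**Proof.** By backward induction, $V$ is the value function of $\delta$. The candidates at time $t_0$ and their values depend only on later values of $V$. Hence no candidate improves the returned mechanism, and Theorem 1 gives the accuracy.

The list lengths form a harmonic sum, so $\sum_tk_t=O(\gamma^{-2}LT\log 2T)$. The number of sketches for one agent is at most
$$N=(n^3+1)^{2T}(n+1)^{2\sum_tk_t}=\exp\big(O(m^2\epsilon^{-2}T\log(2T)\log^2n)\big).$$
Each of the $T|S|$ points therefore has at most $1+(T+1)N^m$ candidates, and they can be generated one at a time.

Generating a candidate takes $m$ single-agent dynamic programs. Its options are Markov, so its occupancy probabilities follow from a forward recursion. If $B\le2^n$ is the product of the input denominators, then every mechanism value is an integer multiple of $B^{-(mT+1)}$. All the arithmetic therefore has polynomial bit length. $\square$

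For fixed $m$ and $\epsilon$, the algorithm is quasi-polynomial whenever $T$ is polylogarithmic in $n$.

## 5. Limits on Approximating the Optimal Mechanism

Our reductions are unconditional. For their sharpest consequences we assume the Satisfiability Hypothesis (SH) of Stearns and Hunt (1990), in the following form: *for no $\nu>0$ can satisfiability of 3-CNF formulas with $M$ clauses be decided in time $2^{O(M^{1-\nu})}$.* This is weaker than the Exponential Time Hypothesis and is consistent with the recently reported refutation of that hypothesis (MIT Hardness Group et al., 2026).

We use one known result. It combines the nearly linear PCP theorem of Dinur (2007) with the linear-size reductions to bounded-degree Max-Cut of Papadimitriou and Yannakakis (1991).

**Fact.** *There are an integer $\Delta$, a constant $\zeta>0$ and a bound $E_0=M(\log M)^{O(1)}$ with the following property. Given a 3-CNF formula with $M$ clauses and an integer $E\ge E_0$, one can compute in time polynomial in $E$ a number $K$ and a loopless multigraph with exactly $E$ edges and all degrees between $1$ and $\Delta$. Its maximum cut is at least $K$ if the formula is satisfiable, and at most $K-\zeta E$ otherwise.*

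The exact edge count is obtained by taking disjoint copies and padding with disjoint edges, which at most halves the gap.

We state the lower bounds for estimating $V^*(0,s^0)$. They also apply to finding a near-optimal mechanism with Markov options, since such a mechanism can be evaluated in polynomial time.

### 5.1 A Game with Rarely Matching Questions

We first build a one-shot game. The agents receive independent uniform questions $x$ and $y$, and give answers $a(x)$ and $b(y)$. Some pairs of questions *match*, written $x\sim y$. The payoff $g(x,a,y,b)$ lies in $[1/2,1]$ on matching pairs and is zero otherwise. Put
$$p=\Pr[x\sim y],\qquad\omega=\max_{a(\cdot),\,b(\cdot)}\mathbb E[g\mid x\sim y].$$
Grouping variables into blocks follows Aaronson et al. (2014). Golowich (2026) uses unequal blocks and signs of limited independence to obtain an $\epsilon^{-2}$ dependence. Our payoff uses the second-moment estimator of Alon, Matias, and Szegedy (1999).

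**Lemma 3.** *Given a formula and positive integers $H,k,\ell$ with $Hk^2\ell^2\ge E_0$, one can construct such a game and a number $\omega_0$ in time $2^{O(k)}(H\ell)^{O(1)}$, so that:*

*(a) Each question matches at most a $1/(2H)$ fraction of the other agent's questions, and $p\ge1/(4\Delta^2H)$.*

*(b) If the formula is satisfiable, then $\omega\ge\omega_0$. Otherwise $\omega\le\omega_0-\Omega(1/\ell)$.*

**Proof.** Apply the Fact with $E=2\Delta Hk^2\ell^2$ and orient the edges arbitrarily. Divide the edges into *groups* of $\ell^2$ edges, and the groups into $2\Delta Hk$ *blocks* of $k$ groups. A block $\beta$ touches $n_\beta$ vertices, where $2k\ell^2/\Delta\le n_\beta\le2k\ell^2$.

Divide the vertices into $4E/k$ possibly empty *classes* of size at most $k$, so that no block touches two vertices of one class. This can be done greedily. There are at most $2E$ vertices, so at most $2E/k$ classes are ever full. A vertex conflicts with at most $2\Delta k\ell^2\le E/k$ others.

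Agent 1's question is a class, and it answers with a sign $a_v$ for each vertex in the class. Its strategies are exactly the cuts $a$ of the graph.

Agent 2's question is a block $\beta$ and a vector $\sigma$ from a four-wise independent family of unbiased signs in $\{\pm1\}^{\ell^2}$, of size $\ell^{O(1)}$. Numbering the edges within each group gives every edge a sign $\sigma_e$. Fix an integer $\Lambda$ with $4/\Lambda^2\le\zeta/2$. For each group $j$ in $\beta$, agent 2 answers with a multiple $b_j$ of $1/\Lambda$ in $[-\Lambda,\Lambda]$. Both agents have $2^{O(k)}$ answers, which gives the construction time.

The questions match if the block touches a vertex $v$ of the class. A class matches at most $\Delta k$ of the $2\Delta Hk$ blocks. A block matches exactly $n_\beta$ of the $8\Delta Hk\ell^2$ classes. This proves (a).

Let $\iota_e(v)$ be $1$ at the head of $e$, $-1$ at its tail and $0$ elsewhere. Put $\alpha_{j\sigma}(v)=\frac12\sum_{e\in j}\sigma_e\iota_e(v)$. On a match at $v$, the payoff is
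$$g=\frac34+\frac1{8\Delta\Lambda^2}\sum_{j\in\beta}\Big(2b_j\,\alpha_{j\sigma}(v)\,a_v-\frac{\ell\,b_j^2}{n_\beta}\Big).\tag{7}$$
The sum has absolute value at most $\Delta\Lambda+\Delta\Lambda^2/2$, so $g\in[1/2,1]$.

Fix a cut $a$ and put $Y_j=\ell^{-1}\sum_v\alpha_{j\sigma}(v)a_v$. Adding the sums in (7) over the vertices touched by $\beta$ gives
$$\ell\sum_{j\in\beta}\big(Y_j^2-(Y_j-b_j)^2\big).$$
Agent 2's best response is therefore to choose each $b_j$ nearest to $Y_j$. In that case $(Y_j-b_j)^2\le(1+Y_j^4)/\Lambda^2$.

The quantity $\ell Y_j$ is a sum of four-wise independent signs, one for each cut edge in group $j$. Hence $\ell^2\,\mathbb E_\sigma Y_j^2$ is the number of these edges, and $\mathbb E_\sigma Y_j^4\le3$. Summing over all $E/\ell^2$ groups shows that the best response achieves
$$\mathbb E[g\mid x\sim y]=\frac34+\frac{\mathrm{cut}(a)-\xi_aE}{8\Delta\Lambda^2\,\ell\sum_\beta n_\beta},\qquad0\le\xi_a\le\frac4{\Lambda^2}\le\frac\zeta2 .$$
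Let $\omega_0$ be this expression with numerator $K-\zeta E/2$. Since $\sum_\beta n_\beta\le2E$, part (b) holds with gap at least $\zeta/(32\Delta\Lambda^2\ell)$. $\square$

### 5.2 Agents That Communicate

Communication lets the agents repeat the game until their questions match. We must ensure that they cannot profit by exchanging questions before they answer.

**Theorem 3.** *There is a constant $c_0>0$ with the following property. Given a formula and positive integers $H,k,\ell$ with $Hk^2\ell^2\ge E_0$, one can construct a standard instance with $T=5H$ in time $2^{O(k)}(H\ell)^{O(1)}$. Estimating its optimal value within $\epsilon T$, for $\epsilon=c_0/\ell$, decides satisfiability. Consequently:*

*(i) Estimating the optimal value within $c_0T$ is NP-hard.*

*(ii) Under SH, for no $\nu>0$ can it be estimated within $\epsilon T$ in time $n^{O(1)}\exp\big(O((\epsilon^{-2}T\log^2n)^{1-\nu})\big)$.*

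**Proof.** *Construction.* Each agent has up to $H$ rounds of the game in Lemma 3. It starts in $\mathrm{ready}(1)$ and has the following domain actions.

- In $\mathrm{ready}(r)$ with $r\le H$, it draws a uniform question $x$ and enters $\mathrm{asked}(r,x)$.
- It then chooses an answer $a$ and enters $\mathrm{answered}(r,x,a)$.
- It then either *retries*, entering $\mathrm{ready}(r+1)$, or *keeps*, entering $\mathrm{kept}(r,x,a,0)$.
- In $\mathrm{kept}(r,x,a,h)$ with $h<H$, it increases the counter $h$ by one.

The state $\mathrm{ready}(H+1)$ and the states with $h=H$ are absorbing. Messages cost zero.

The *phase* of a local state is that state with its question and answer erased. A step is *legal* if the agents share a phase both before and after it, and the phase changes unless it is an answered or absorbing phase. An illegal step pays $-1$. A legal step that increases the counters pays the game payoff $g$. Other legal steps pay zero. These rewards depend only on the old and new states. We rescale them at the end.

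*A mechanism.* Define $W_{H+1}=0$ and $W_r=(1-p)W_{r+1}+pH\omega$. Since $p\le1/(2H)$ and $1/2\le\omega\le1$,
$$0\le W_{r+1}\le W_r\le H/2.$$
As $g\ge1/2$ on matches, every pair of answering strategies satisfies
$$\mathbb E\max\{W_{r+1},Hg\}\le W_r.\tag{8}$$
Let both agents draw, answer optimally, and then send messages simultaneously. They keep if the questions match and retry otherwise. A round takes four steps and collecting the payoff takes $H$, so this mechanism earns $W_1$ within the horizon.

*No mechanism earns more.* For a global state $s$, define three quantities.

- $B(s)$ is zero if some agent has kept. Otherwise it is $W_{j+1}$, where $j$ is the larger of the numbers of questions drawn by the two agents.
- $N(s)$ is $H$ minus the larger counter. An agent that has not kept has counter zero.
- $F(s)$ is zero unless both agents currently hold questions from the same round. In that case it is $g$ if both have answered, and the indicator of $x\sim y$ otherwise.

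Let $\Psi=\max\{B,NF\}\ge0$. Fix a mechanism. We prove by backward induction on time that the expected remaining reward, given any complete history ending in $s$, is at most $\Psi(s)$.

The quantities $B$ and $N$ never increase, and $F$ can increase only when a question is drawn. After a draw, $F$ is positive with probability at most $1/(2H)$, by Lemma 3(a). So every step increases $\Psi$ by at most $1/2$ in expectation, which the penalty for an illegal step covers. A legal step without a draw does not increase $\Psi$, and if it pays $g$ then $\Psi$ falls by exactly $g$.

It remains to treat a legal draw from $\mathrm{ready}(r)$, where $\Psi=W_r$. If this is the last step, the claim is immediate. Otherwise consider it together with the next step. Given the earlier history, each agent's next action depends only on its own new question. Let $X_0$ and $Y_0$ be the sets of questions on which the agents send messages, and assign arbitrary answers to those questions. Let $\mathcal M$ be the event that $x\in X_0$ or $y\in Y_0$.

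On $\mathcal M$ the second step is illegal. The reward of the two steps plus the resulting value of $\Psi$ is therefore at most
$$\max\{W_{r+1},Hg\}+\mathbf 1_{\mathcal M}\,\big(H\,\mathbf 1_{x\sim y}-1\big).$$
By Lemma 3(a),
$$\Pr[\mathcal M\text{ and }x\sim y]\le\frac{\Pr[x\in X_0]+\Pr[y\in Y_0]}{2H}\le\frac{\Pr[\mathcal M]}H .$$
So the second term has nonpositive expectation, and (8) completes the induction.

*The gap.* The optimal value is exactly $W_1=H\omega\,(1-(1-p)^H)$. The last factor is computable and is at least $1-e^{-1/(4\Delta^2)}$. Lemma 3(b) gives a gap of $\Omega(T/\ell)$ around a computable threshold. Replacing each reward $R$ by $(R+1)/2$ puts the rewards in $[0,1]$ and halves the gap.

For (i), take $k=\ell=1$ and $H=E_0$. For (ii), fix any nonnegative rationals $e_1,e_2,e_3$ with sum one, and take
$$H=\lceil E_0^{e_1}\rceil,\qquad k=\lceil E_0^{e_2/2}\rceil,\qquad\ell=\lceil E_0^{e_3/2}\rceil.$$
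Then $\log n=O(k+\log M)$, so $\epsilon^{-2}T\log^2n\le M^{1+o(1)}$. The construction takes time at most $\exp(M^{1/2+o(1)})$. An algorithm as in (ii) would thus contradict SH, even if it worked only for this one choice of $e_1,e_2,e_3$. $\square$

### 5.3 Agents That Never Communicate

The preceding instances synchronize often. We now show that a long horizon is costly even without synchronization. One agent announces an encoded cut over time, and the other defends claims about two of its bits. The certificates adapt the polynomial self-reduction of Lund, Fortnow, Karloff, and Nisan (1992).

**Theorem 4.** *There is a constant $c_1>0$ with the following property. Given a formula and integers $h\ge2$ and $d\ge1$ with $h^d\ge2E_0$, one can construct in time $(dh)^{O(dh)}$ a standard instance with $T\le(4dh)^d+2$ in which communication is useless. Estimating its optimal value within $c_1T$ decides satisfiability. Consequently, for two agents without communication:*

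*(i) No quasi-polynomial algorithm achieves error $c_1T$, unless all of NP has quasi-polynomial algorithms.*

*(ii) Under SH, no algorithm achieves this error in time $\exp(O(T^{1-\nu}\log^\kappa n))$, for any constants $\nu\in(0,1)$ and $\kappa\ge1$.*

**Proof.** Apply the Fact with $E=E_0$. Choose a prime $q\in[2dh,4dh]$. Identify the vertices with distinct points of $\{0,\dots,h-1\}^d\subseteq\mathbb F_q^d$.

*Certificates.* A *certificate* for the bit $c$ at the vertex $v=(v_1,\dots,v_d)$ assigns a univariate polynomial $p_u$ of degree less than $h$ to each word $u$ over $\mathbb F_q$ of length less than $d$. It must satisfy
$$p_\emptyset(v_1)=c,\qquad p_{ua}(v_{|u|+2})=p_u(a)\quad(|u|\le d-2,\ a\in\mathbb F_q).\tag{9}$$
Its *output* at $x\in\mathbb F_q^d$ is $p_{x_1\cdots x_{d-1}}(x_d)$. We need two properties.

First, any assignment of bits to the vertices extends, by interpolation, to a polynomial $F$ of degree less than $h$ in each variable. At each vertex $v$, the polynomials
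$$p_u(X)=F(u,X,v_{|u|+2},\dots,v_d)$$
form a certificate for the assigned bit. All these certificates have output $F$.

Second, the outputs of certificates for different bits at the same vertex differ on at least half of $\mathbb F_q^d$. Indeed, their root polynomials differ. Whenever $p_u\ne p'_u$, these polynomials differ at more than $q-h$ points $a$. If $|u|\le d-2$, then (9) forces $p_{ua}\ne p'_{ua}$ at each such point. The outputs therefore differ on a fraction at least $(1-h/q)^d\ge1/2$.

*Construction.* Let $T=q^d+2$. Agent 1 first draws a uniform edge. It then claims a bit for each endpoint and chooses the polynomials for the proper prefixes of the first point of $\mathbb F_q^d$. In the remaining steps it visits the points $x\in\mathbb F_q^d$ in lexicographic order.

Its state stores the edge, the two bits, the point $x$, and, for each endpoint, the $d$ polynomials indexed by proper prefixes of $x$. Its action supplies the polynomials for the new prefixes of the next point, subject to (9). Constant polynomials always provide a valid choice. Each prefix is visited in one contiguous interval, so the agent's possible runs correspond exactly to pairs of certificates. The numbers of states and actions are $(dh)^{O(dh)}$.

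Agent 2 has one state and domain actions $\mathbb F_q$. The step at $x$ pays $4/5$ if both outputs equal agent 2's action, plus $1/5$ if the two claimed bits differ. The first two steps, and all steps containing a message, have reward zero.

A message costs $T$, so a run with a message before the last step has nonpositive return. Replacing messages by arbitrary domain behavior therefore never lowers the return. We may assume that nobody communicates, and agent 2's policy is then a function $\Phi:\mathbb F_q^d\to\mathbb F_q$.

*The value.* Let $\chi$ be the largest fraction of edges in a cut. By the first property, the agents can earn $q^d(4+\chi)/5$.

Conversely, fix $\Phi$. Let $A_v(c)$ be the largest fraction of points at which the output of a certificate for $c$ at $v$ agrees with $\Phi$. By the second property, $A_v(0)+A_v(1)\le3/2$. Assign each vertex a bit maximizing $A_v$. The other bit then has agreement at most $3/4$.

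If agent 1 claims the assigned bits, its average reward over the $q^d$ points is at most $4/5$, plus $1/5$ when the edge is cut. If it claims anything else, its average reward is at most $\frac45\cdot\frac34+\frac15=\frac45$. Hence the optimal value is exactly $q^d(4+\chi)/5$, and the gap is at least $\zeta T/10$.

For (i), take $h=2$ and $d=\lceil\log_22E_0\rceil$. The construction then takes time $M^{O(\log\log M)}$. For (ii), fix $d>2\kappa/\nu$ and take $h=\lceil(2E_0)^{1/d}\rceil$. Then $T\le M^{1+o(1)}$ and $\log n\le M^{1/d+o(1)}$. The assumed algorithm would decide satisfiability in time $\exp(M^{1-\nu/2+o(1)})$, contradicting SH. $\square$

## 6. Discussion

Goldman and Zilberstein (2008) ask when general options are worth computing in place of options derived from local goals. Theorem 1 shows that, up to $\epsilon$ per step, it always suffices to solve single-agent problems whose rewards are specified by short lists of the other agents' states and actions.

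The guarantee is additive, and the bounds concern worst-case complexity. We have not evaluated the algorithm experimentally. For fixed $m$, its exponent improves on enumerating Markov options once the number of local states is large compared with $\epsilon^{-2}\log(2T)\log^2n$. Under SH, Theorem 3 excludes any fixed power saving in $\epsilon^{-2}T\log^2n$. It does not show that the factor $\log(2T)$ or the dependence on $m$ is necessary.

The communication-free case also leaves a question open. Theorem 4 settles the power of $T$ when the exponent is polylogarithmic in $n$, but its reduction has slightly superpolynomial size. We do not know whether constant per-step error is NP-hard in that case or achievable in time $\exp(n^{o(1)})$.
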